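# Matching One-Against-All Takes Trees of Size $K^{(1/2+o(1))\ln K}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a tree of linear routers must be to match a linear one-against-all classifier with $K$ classes. In the worst case, the answer is $K^{(1/2+o(1))\ln K}$ leaves for every fixed accuracy in $(0,1)$, even with unlimited depth and $o(K)$ candidate classes per leaf. At polynomial size the best achievable accuracy is $K^{-1+o(1)}$, barely above guessing. Superpolynomial size is necessary as soon as the dimension is unbounded.

## 1 Introduction

How large must a tree be before it predicts as well as a linear one-against-all (OAA) classifier? An OAA classifier stores a weight vector for each of $K$ classes and picks the highest score. Much of extreme classification tries to replace it with a tree of linear routers [1, 2, 3]. Daumé, Karampatziakis, Langford and Mineiro [1] ask for a replacement that is accurate, fast, online and linear in space. Their Recall Tree routes an example to a short list of candidates and scores only those. They note that a tree may need quadratically many nodes to reproduce OAA exactly.

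A lower bound for exact representation leaves several ways out.

- **Some error:** The tree need only agree with OAA on most of the data.
- **Candidates:** A leaf need only list the right class, leaving the final choice to per-class predictors.
- **Wider splits:** A node could have $O(\log K)$ children, as proposed in [1], or several trees could pool their candidates.
- **Depth:** One could give up speed and hope to keep the space small.

We show that none of these brings the size of a tree down to a polynomial, and we find the size that is needed. Write $L=\ln K$ and let $\Phi$ be the standard normal distribution function. With $S$ leaves, where

$$\ln S=\tfrac12L^2+z\sqrt{L^3/3},\tag{1}$$

the best accuracy that can be guaranteed on every linear problem tends to $\Phi(z)$.

The paper makes three contributions.

- We determine the optimal accuracy at the threshold (1) and at polynomial size (section 3.1). A simple tree that compares each class with the current leader attains both.
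- We give a problem on which OAA is perfect, yet every polynomial-size tree reduces the label entropy by only $K^{-1+o(1)}$ (section 3.2). This covers candidate sets, multiway splits and pooled forests.
- We show that $K^{\Omega(\sqrt d)}$ leaves are needed in small dimension $d$ (section 3.3).

The lower bounds concern representation, so they hold for every training procedure and need no complexity assumption.

### 1.1 Prior Work

Daniely, Sabato and Shalev-Shwartz [4] give the closest comparison. They show that linear multiclass predictors approximate every tree with one leaf per class, and that the converse fails. We allow a class to appear at any number of leaves, as the Recall Tree does.

Grigoriev, Karpinski and Yao [5] prove an exponential size bound for ternary algebraic decision trees of fixed degree that find the maximum of $K$ numbers on every input. Our upper bound shows that the size is no longer exponential once a small error is allowed. We know of no earlier superpolynomial lower bound for trees of unlimited depth that allows constant error on this problem. Ting and Yao [6] find the maximum with $O(\log^2K)$ randomized tests, but these are polynomials of high degree.

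Positive results for trees assume that good routers exist. The boosting analyses [1, 2, 7] assume weak learning at every node. Khanna, Padaki and Waingarten [8] learn a nearest neighbor structure assuming a perfect balanced halfspace tree and Gaussian-like marginals. Our results show how far linear separability is from supplying such routers.

Several ingredients are classical. The upper bound rests on Rényi's theory of records [9]. The constants in (1) are those of the Erdős–Turán law for the order of a random permutation [10], and the factor $e^{2\sqrt{\ln S}}$ below is familiar from counting factorizations [11]. The lower bound uses the fact that a path rarely enters the smaller subtree, as in [12]. Separating scales to simplify queries is in the spirit of [13], and the squared linear forms of appendix C are a standard lifting [14]. The new step is to show that an arbitrary tree of hyperplanes must pay for records at the same rate as the simple tree does.

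## 2 The Champion Tree Algorithm

We describe the optimal tree first and analyze it in section 3. Fix weights $w_1,\dots,w_K$. One class *beats* another on $x$ if its score $\langle w_y,x\rangle$ is higher, with ties broken by a fixed priority. Each such comparison is a linear router.

```
Champion_Tree_Test
Input: example x; budget N; classes in a chosen order 1, ..., K
champion <- 1;  spent <- 1
for i = 2, ..., K:
    if spent * (i - 1) > N: break
    if class i beats champion on x:
        champion <- i;  spent <- spent * (i - 1)
return champion
```

**Choosing the order.** The order is drawn uniformly at random, once, when the tree is built. A position $i\ge2$ is a *record* if its class beats all earlier classes. The champion changes only at records.

**Size control.** A tree cannot merge paths, so a node remembers every record so far. Without a budget the procedure unfolds into $2^{K-1}$ leaves. For $E\subseteq\{2,\dots,K\}$ put

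$$\pi(E)=\prod_{i\in E}(i-1).$$

The budget keeps the record sets with $\pi(E)\le N$, which are the most likely ones.

## 3 Theoretical Results

**Definition.** A *linear problem* is a distribution of $x\in\mathbb R^d$ together with $K$ weight vectors. Its label $Y$ is the class that beats all others on $x$. In a *tree*, every internal node has at least two children and an affine function $h_c$ for each child $c$. An example moves to the child with the largest value, with ties broken by a fixed priority. Each leaf $\ell$ has a candidate set $C_\ell$. The *recall* is $\Pr(Y\in C_{\ell(x)})$, where $\ell(x)$ is the leaf reached by $x$.

With one candidate per leaf, recall is accuracy. With more, it bounds the accuracy of any predictor that chooses among the candidates, with or without the path features of [1].

Let $\mathrm{Rec}(K,S,F)$ be the infimum, over linear problems in all dimensions, of the best recall of a binary tree with at most $S$ leaves and at most $F\ge1$ candidates per leaf. Asymptotic statements refer to $K\to\infty$.

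### 3.1 The Optimal Size

**Proposition 1.** *For every linear problem and every $N\ge1$, some order of the classes gives a Champion Tree with at most $\#\{E:\pi(E)\le N\}$ leaves and accuracy at least*

$$\frac1K\sum_{E:\ \pi(E)\le N}\frac1{\pi(E)}.$$

*Proof.* An internal node is specified by the position $i$ being compared and the set $E$ of earlier records. The nonempty set $E\cup\{i\}$ determines both, and $\pi(E\cup\{i\})\le N$. A binary tree has one more leaf than internal nodes, which gives the size bound.

Fix $x$. In a random order, the rank of the $i$th class among the first $i$ is uniform, and these ranks are independent [9]. So positions are records independently, with probabilities $1/i$. The full record set equals $E$ with probability

$$\prod_{i\in E}\frac1i\prod_{i\notin E}\frac{i-1}{i}=\frac1{K\pi(E)}.$$

If $\pi(E)\le N$, the procedure does not break before processing the last record, so it returns $Y$. Averaging over $x$ gives an order with the stated accuracy. ∎

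The main theorem says that this tree is asymptotically optimal.

**Theorem 1.**

*(a) Fix $z\in\mathbb R$. If $S$ satisfies (1) and $F=o(K)$, then $\mathrm{Rec}(K,S,F)\to\Phi(z)$.*

*(b) If $K\le S\le K^{o(\ln K)}$ and $F\le e^{\sqrt L}$, then*

$$\mathrm{Rec}(K,S,F)=\frac1K\exp\Big((2+o(1))\sqrt{\ln S}\Big).$$

The proof is in appendix A. By part (a), recall 1% and recall 99% both need $K^{(1/2+o(1))\ln K}$ leaves, and $o(K)$ candidates give the same limit as one. Part (b) includes the Recall Tree regime of linear space and $O(\log K)$ candidates. There the worst-case recall is $K^{-1+o(1)}$.

### 3.2 Entropy, Multiway Splits and Forests

The routers of [1] minimize the Shannon entropy of the label at the leaves. The total reduction in this objective is the mutual information $I(\ell(x);Y)$, which we measure in nats. Define

$$\Psi(K,S)=\frac1K\inf_{\mu>0}S^\mu\exp\Big(\int_0^Le^{-\mu t}\,dt\Big).$$

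**Theorem 2.** *For every large $K$ there is a linear problem in $\mathbb R^K$ with a uniformly distributed label and the following property. For every $S\ge K$, every tree with at most $S$ leaves and at most $L^2$ children per node satisfies*

$$I(\ell(x);Y)\le L^{O(1)}\,\Psi(K,S).\tag{2}$$

*If $S$ satisfies (1) with $z$ fixed, and leaves have at most $F=o(K)$ candidates, then the recall is at most $\Phi(z)+o(1)$.*

The proof is in appendix B. In the hard problem, classes drop out of contention at random times, and later dropouts affect the scores on ever finer scales. To see a fine scale, a router must involve a class that is still in contention. When a suitable such class drops out, the example is forced into a smaller subtree. The tree must therefore account for a sequence of long-lived classes, and there are too many possible sequences.

Taking $\mu=1/\sqrt{\ln S}$ gives

$$\Psi(K,S)\le e^{2\sqrt{\ln S}}/K.\tag{3}$$

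The bound stays polynomially small almost up to the threshold. If $\ln S\le(\frac12-\delta)L^2$, then $\mu=3\delta/L$ and $e^{-u}\le1-u+u^2/2$ give $\Psi\le K^{-3\delta^2/2}$.

Information also controls recall. Let $r$ be the recall and $\phi=\mathbb E|C_{\ell(x)}|/K$. If the label were independent of the leaf, the recall would be $\phi$. By data processing, $I(\ell(x);Y)$ is at least the relative entropy between coins of bias $r$ and $\phi$, which is at least $(\sqrt r-\sqrt\phi)^2$. Hence

$$r\le2\phi+2I(\ell(x);Y).\tag{4}$$

Now suppose $T$ trees of polynomial size pool their candidates, and their expected candidate counts sum to $F$. Adding (4) over the trees bounds the recall by $2F/K+TK^{-1+o(1)}$. Constant recall then needs $\Omega(K)$ candidates or $K^{1-o(1)}$ trees, which is essentially the cost of OAA.

### 3.3 Margin and Dimension

The problem in Theorem 2 has a small margin. Outside an event of probability $O(K^{-4})$, its top two scores differ by at least $e^{-O(L^8)}$ after normalization. A superpolynomially small margin is unavoidable when depth is unlimited.

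**Proposition 2.** *Suppose $\|w_y\|,\|x\|\le1$ and the top score always exceeds the others by more than $\gamma$. Then a tree with $O(K/\gamma)$ leaves is exact.*

*Proof.* For $s=1,1-\gamma,1-2\gamma,\dots$, test each class in turn for a score of at least $s$. The first class to pass is $Y$. ∎

High dimension is not essential.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Whenever $1/c\le d\le(cL/\ln L)^2$, there is a linear problem in $\mathbb R^d$ with at most $K$ classes on which every binary tree with at most $K^{c\sqrt d}$ leaves and at most $K^c$ candidates per leaf has recall at most $e^{-c\sqrt d}$.*

The proof is in appendix C. Linear space therefore fails already in a large constant dimension, and dimension $\ln^2K$ forces $K^{\Omega(\ln K/\ln\ln K)}$ leaves. We claim no useful margin bound for this construction.

## 4 Conclusion

The price of replacing linear OAA by a tree is $K^{(1/2+o(1))\ln K}$ leaves in the worst case. No tree of linear routers can meet both the accuracy and the space requirements of [1] on all linear problems. Guarantees for such trees must use further structure, such as a margin.

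Two questions remain open here. In fixed dimension, the exponent lies between the $\Omega(\sqrt d)$ of Theorem 3 and the $O(d)$ obtained by cutting along all pairwise decision boundaries. We also have not determined the exact dependence on the margin. Finally, our bounds are specific to trees: merging the nodes of the unbudgeted Champion Tree that share a position and a champion gives an exact branching program with $O(K^2)$ nodes.

## A Proof of Theorem 1

The upper bounds on recall follow from Theorem 2, using (3) and (4) for part (b). It remains to evaluate Proposition 1.

**Part (a).** Take $N=S/K$. Every record set with $\pi(E)\le N$ has probability at least $1/S$, so there are at most $S$ of them.

For the random record set, $\ln\pi(E)$ is a sum of independent terms in $[0,L]$. Its mean and variance are

$$\sum_{i=2}^K\frac{\ln(i-1)}i=\tfrac12L^2+O(1),\qquad\sum_{i=2}^K\frac{(i-1)\ln^2(i-1)}{i^2}=\tfrac13L^3+O(1).$$

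Lindeberg's central limit theorem gives $\Pr(\ln\pi(E)\le\ln S-L)\to\Phi(z)$.

**Part (b).** Fix $\delta\in(0,1)$. Put $\mu=(1+\delta)/\sqrt{\ln S}$ and $\ln N=(1+\delta)/\mu^2$. Then $\mu\to0$ and $\mu L\to\infty$, so

$$Z:=\sum_E\pi(E)^{-1-\mu}=\prod_{n=1}^{K-1}(1+n^{-1-\mu})=e^{(1+o(1))/\mu}.$$

The number of leaves is at most $ZN^{1+\mu}$, which is at most $S$ for large $K$.

Under the distribution $\pi(E)^{-1-\mu}/Z$, positions are again independent. Comparing sums with integrals, $\ln\pi(E)$ has mean $(1+o(1))/\mu^2$ and variance $O(\mu^{-3})$. By Chebyshev's inequality it lies between $(1-\delta)/\mu^2$ and $\ln N$ with probability at least $1/2$. Therefore

$$\sum_{\pi(E)\le N}\frac1{\pi(E)}\ge\frac Z2e^{(1-\delta)/\mu}=\exp\Big(\frac{2-\delta-o(1)}{1+\delta}\sqrt{\ln S}\Big).$$

Let $\delta\to0$. ∎

## B Proof of Theorem 2

We may assume $S\le e^{L^2}$. Otherwise $\Psi=1$, and (2) holds because the information is at most $L$. Call an event *negligible* if its probability is $O(K^{-4})$. Set

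$$M=e^{2L^2},\quad\varepsilon=1/M,\quad k=\lceil2L^2\rceil,\quad q=\lceil L^5\rceil,\quad\eta=1/q.$$

### B.1 The Problem

Draw the following independently:

- a shift $\xi_0$, uniform on $[0,M]$;
- multipliers $\xi_1,\dots,\xi_K$, uniform on $[1,2]$;
- positive integers $t_1,\dots,t_K$ with $\Pr(t_i>j)=(1-\eta)^j$.

The weights are the standard basis vectors, and

$$x_i=\xi_0-\xi_i\varepsilon^{t_i}.$$

Say that class $i$ *dies at step* $t_i$. Let $A_j=\{i:t_i>j\}$ be the classes alive at time $j$. Let $\mathcal F_j$ consist of $\xi_0$ and the values $(i,t_i,\xi_i)$ of the classes dead by time $j$. A class that dies later has a higher score. By symmetry, given $\mathcal F_j$, the label is uniform on $A_j$ whenever this set is nonempty.

Outside a negligible event, all $t_i\le5qL$ and all multipliers differ by at least $K^{-6}$. Since $\|x\|\le M\sqrt K$, this gives the margin stated in section 3.3.

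### B.2 Comparisons

Fix the tree. The *comparisons of a child* $c$ are the functions $f=h_{c'}-h_c$, one for each sibling $c'$. There are at most $L^2S$ comparisons in total. A constant comparison has a known outcome, using the priority if it is zero, and we regard it as settled from the start. Every other comparison is almost surely nonzero. A node selects $c$ exactly when all comparisons of $c$ are negative.

Scale a nonconstant comparison as $f=\langle a,x\rangle+\theta$ with $\|a\|_\infty=1$. The part known at time $j$ is

$$f_j=\xi_0\sum_ia_i+\theta-\sum_{i:\,t_i\le j}a_i\xi_i\varepsilon^{t_i}.$$

All later deaths together change it by at most $2K\varepsilon^{j+1}$. At time $j$, call the comparison

- *settled* if $|f_j|>4K\varepsilon^{j+1}$;
- *balanced* if $|f_j|\le\varepsilon^{j+1}/(8K)$;
- *leaning* otherwise, in the direction of the sign of $f_j$.

A settled comparison has its true sign and stays settled.

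Call class $i$ *major* for $f$ if $|a_i|\ge1/(32K^2)$. If some class has $a_i\le-1/(2K)$, fix one and call it the *trigger* of $f$. The non-major classes dying at step $j+1$ change $f_j$ by at most $\varepsilon^{j+1}/(16K)$. The death of the trigger at that step adds at least $\varepsilon^{j+1}/(2K)$. This gives two facts.

**(F1)** If $f$ is leaning at time $j$ and no major class dies at step $j+1$, then it settles at time $j+1$ with the same sign.

**(F2)** If $f$ is balanced at time $j$ and its trigger is the only major class to die at step $j+1$, then it settles positive at time $j+1$.

Call time $j$ *regular* if every unsettled comparison has a trigger and has at most $k$ major classes, all of them alive. This event is determined by $\mathcal F_j$.

**Lemma 1.** *Outside a negligible event, every time $j\ge q$ is regular.*

*Proof.* Fix a nonconstant comparison. If it has no trigger, then $\sum_ia_i\ge1/2$. Except with probability $4/M$, we then have $|f_0|>1$, so it is settled at time $0$.

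Let $i$ be major. Conditioning on everything except $\xi_i$ gives

$$\Pr\big(|f|\le6K\varepsilon^{t_i+1}\big)\le384K^3\varepsilon.$$

If $f$ is unsettled at time $j$, then $|f|\le6K\varepsilon^{j+1}$. Outside the displayed event this forces $t_i>j$.

Finally, if there are more than $k$ major classes, all of them survive to time $q$ with probability at most $e^{-k}\le1/M$. A union bound gives total failure probability $O(L^2SK^4/M)$, which is negligible. ∎

When all times $j\ge q$ are regular, a comparison leaning at such a time settles one step later. Either (F1) applies, or a major class dies and regularity forces it to be settled.

### B.3 Following the Example

Order the children of each node by decreasing number of leaves. Call an edge *light* if it leads to a child other than the first. A light edge at least halves the number of leaves, so a path has at most $\log_2S$ light edges.

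A child is *out* once one of its comparisons has settled positive. The *favorite* of a node is its first child that is not out. The child that the node actually selects is never out.

At each time $j$, define a walk from the root. If every comparison of the current favorite is settled or leaning negative, move to the favorite. Otherwise stop, and select by a fixed rule one of its comparisons that is balanced or leaning positive. The walk is determined by $\mathcal F_j$.

Let $\tau$ be the first time $j\ge q$ at which the walk reaches a leaf using only settled comparisons. This is a stopping time, and the leaf reached is $\ell(x)$.

Say that step $j+1$ has an *elimination* if, at some node on the true path of $x$, the favorite at time $j$ is out at time $j+1$. The true path leaves such a node by a light edge. Hence at most $L^2\log_2S$ steps have eliminations. A *witness* for an elimination is a major class of the responsible comparison that dies at that step.

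Suppose all times from $q$ on are regular, and let $j\ge q$. We use the following fact.

**(F3)** If the walk at time $j$ leaves the true path, then step $j+1$ has a witnessed elimination at the node where it leaves.

Indeed, the favorite there has a comparison that is truly positive but was leaning negative. By (F1), a major class of that comparison dies at step $j+1$. By regularity, the comparison then settles.

Consider a step $j+1$ with $q\le j<\tau$ and time $j$ regular. Call it a *trial* if the walk selects a balanced comparison, and *idle* otherwise.

**Trials.** Given the past, the trigger is the only major class to die with probability at least

$$p=\eta(1-\eta)^k.$$

Declare the trial a *success* if this happens and an auxiliary coin lands heads. Choose the bias of the coin so that the conditional success probability is exactly $p$. The outcomes of successive trials are then independent with success probability $p$. If the trials end, extend the sequence with fresh independent outcomes.

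When all times from $q$ on are regular, every successful actual trial has a witnessed elimination. This follows from (F2) if the walk stayed on the true path, and from (F3) if it did not.

**Idle steps.** Call an idle step *productive* if the walk reaches a leaf, or if no major class of the selected comparison dies. Given the past, this has probability at least $1-k\eta\ge1/2$.

When all times from $q$ on are regular, a productive step has an elimination by (F1) or (F3), with one exception. The walk may reach the true leaf, in which case $\tau=j+1$. So there are at most $L^2\log_2S+1<q/4$ productive steps. By a Chernoff bound and Lemma 1, the event that there are $q$ or more idle steps is negligible.

Let $\mathcal G$ be the event that all times from $q$ on are regular and fewer than $q$ steps are idle. Its complement is negligible.

### B.4 The Tail of the Stopping Time

Fix $j$ with $2q\le j\le qL$, and put $n=j-2q$. Let $U\subseteq\{1,\dots,n\}$ be the set of successes among the first $n$ outcomes. Put $\Gamma=kL^4(1+\log_2S)$, so that $\Gamma=O(L^8)$.

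**Lemma 2.** *For every $E\subseteq\{1,\dots,n\}$,*

$$\Pr(U=E)\le e^3\,e^{-\eta j}\,\eta^{|E|},\tag{5}$$

$$\Pr(\mathcal G,\ \tau>j,\ U=E)\le S\,\Gamma^{|E|+1}\exp\Big(-\eta j-\eta\sum_{i\in E}i\Big).\tag{6}$$

*Proof.* The probability in (5) is $(p/(1-p))^{|E|}(1-p)^n$. The bound follows from $p/(1-p)\le\eta$ and

$$pn\ge\eta(1-k\eta)(j-2q)\ge\eta j-3.$$

For (6), associate a set of classes $W_v$ with each internal node $v$. Consider the comparisons at $v$, and at those ancestors from which the path to $v$ takes a light edge. Keep the comparisons with at most $k$ major classes, and let $W_v$ consist of their major classes. This set depends only on the tree, and $|W_v|\le\Gamma$.

Suppose the event in (6) occurs. Since $\tau>j$, the walk at time $j$ meets an unsettled comparison. Let $v$ be the first node where it does. Then $v$ is on the true path, and the trigger of this comparison is a member of $W_v$ that is alive at time $j$.

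At least $n$ actual trials have occurred by step $j$. Each $i\in E$ therefore gives a witnessed elimination at a step $j'+1\le j$, at a node $u$ that the walk at time $j'$ reached along the true path. All comparisons passed on the way to $u$ are settled negative by time $j'+1$. Every later walk thus reaches $u$ using only settled comparisons. So $u$ is $v$, or an ancestor of $v$ left by a light edge. In either case the witness belongs to $W_v$.

The witness of trial $i$ is alive at time $i$. Witnesses of different trials die at different steps, all at most $j$. They are therefore distinct from one another and from the trigger at $v$.

There are fewer than $S$ choices of $v$, and at most $\Gamma^{|E|+1}$ choices of these distinct classes. For a fixed choice, the lifetimes are independent, and all are long enough with probability at most $\exp(-\eta j-\eta\sum_{i\in E}i)$. A union bound proves (6). ∎

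Let $0<\mu\le L^{-1/2}$. Both (5) and (6) bound the probability in (6). Take their geometric mean with weights $1-\mu$ and $\mu$, and sum over $E$:

$$\begin{aligned}\Pr(\mathcal G,\tau>j)&\le e^3\Gamma^\mu e^{-\eta j}S^\mu\prod_{i=1}^n\Big(1+\eta(q\Gamma)^\mu e^{-\mu\eta i}\Big)\\&\le e^3\Gamma^\mu e^{-\eta j}S^\mu\exp\Big((q\Gamma)^\mu\int_0^Le^{-\mu t}\,dt\Big).\end{aligned}$$

Here $(q\Gamma)^\mu=1+O(\mu\ln L)$, and the integral is at most $1/\mu$. Replacing $(q\Gamma)^\mu$ by $1$ therefore costs a factor $L^{O(1)}$.

The logarithm of the expression minimized in $\Psi$ has derivative at least $\ln S-\mu^{-2}$. Since $S\ge K$, the restriction $\mu\le L^{-1/2}$ does not change the infimum. We conclude that

$$\Pr(\mathcal G,\tau>j)\le L^{O(1)}e^{-\eta j}K\Psi(K,S)\qquad(0\le j\le qL).\tag{7}$$

The range $j<2q$ is included because $K\Psi\ge1$.

### B.5 The Information Bound

Let $j^*=\lfloor q(L-3\ln L)\rfloor$. The expected number of classes alive at time $j^*$ is $(1+o(1))L^3$. By Chernoff bounds, outside a negligible event,

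$$|A_j|\ge\tfrac12Ke^{-\eta j}\qquad\text{for all }j\le j^*.$$

For each leaf fix a function $g_\ell$ on the classes with $\sum_ye^{g_\ell(y)}=K$. With $\rho=(1-\eta)^j$, independence gives

$$\mathbb E\exp\Big(\sum_{y\in A_j}g_\ell(y)\Big)=\prod_y\Big(1+\rho\big(e^{g_\ell(y)}-1\big)\Big)\le1.$$

By Markov's inequality and a union bound, outside a negligible event, $\sum_{y\in A_j}g_\ell(y)\le2L^2$ for all leaves and all $j\le j^*$.

Let $V$ be the conditional expectation of $g_{\ell(x)}(Y)$ given $\mathcal F_{\min(\tau,j^*)}$. Always $V\le L$. At time $\tau$ the leaf is known and the label is uniform on $A_\tau$. So outside the two negligible events above,

$$\tau\le j^*\quad\Longrightarrow\quad V\le4L^2e^{\eta\tau}/K.\tag{8}$$

Choose $g_\ell(y)=\ln\big(K\Pr(Y=y\mid\ell(x)=\ell)\big)$, ignoring leaves of probability zero. Then $\mathbb EV=I(\ell(x);Y)$, and

$$\mathbb EV\le\frac{4L^2}K\sum_{j\le j^*}e^{\eta j}\Pr(\mathcal G,\tau=j)+L\Pr(\mathcal G,\tau>j^*)+O(LK^{-4}).$$

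The sum has $L^{O(1)}$ terms. Applying (7), and using $\Psi\ge1/K$, proves (2).

### B.6 The Threshold

Let $S$ satisfy (1), and pad every candidate set to size $F=o(K)$. Apply (8) with

$$g_\ell(y)=\ln\Big(\frac12+\frac K{2F}\mathbf 1[y\in C_\ell]\Big).$$

If a fraction $\beta$ of $A_\tau$ lies in $C_{\ell(x)}$, then $V\ge\beta\ln(K/F)-\ln2$. By (8), $V\le4/L$ when $\tau\le j^*$, so $\beta=o(1)$. The recall is therefore at most $\Pr(\mathcal G,\tau>j^*)+o(1)$.

Take $j=j^*$ in Lemma 2, and put $\Sigma=\eta\sum_{i\in U}i$. This is a sum of independent terms in $[0,L]$, with mean $\frac12L^2+O(L\ln L)$ and variance $(\frac13+o(1))L^3$. Lindeberg's theorem gives

$$\Pr\big(\Sigma\le\ln S+L^{5/4}\big)\to\Phi(z).$$

Also $\Pr(|U|>2L)\to0$.

There are at most $(n+1)^{2L}$ remaining values of $U$. By (6), their total contribution to $\Pr(\mathcal G,\tau>j^*)$ is at most

$$(n+1)^{2L}\,\Gamma^{2L+1}e^{-L^{5/4}}=e^{O(L\ln L)-L^{5/4}}=o(1).$$

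The recall is at most $\Phi(z)+o(1)$. ∎

## C Proof of Theorem 3

Let $m$ be the largest multiple of $4$ with $m^2\le d$. Put $N=\lfloor K^{1/(3m)}\rfloor$ and $S=\lfloor K^{c\sqrt d}\rfloor$. When $c$ is small, $m$ is large and $N\ge5m$. Inputs are symmetric $m\times m$ matrices with the trace inner product.

**The problem.** Put $H=2mN$. The classes are the nonzero vectors $a\in\{-H,\dots,H\}^m$, with weights $w_a=-aa^\top/\|a\|^2$. There are at most $N^{2m}\le K$ classes.

Draw $n_1,\dots,n_{m/2}$ independently and uniformly from $\{-N,\dots,N\}^m$. Some class is orthogonal to all of them. Indeed, the $(H+1)^m$ vectors in $\{0,\dots,H\}^m$ give at most $(H^2+1)^{m/2}$ lists of inner products. Two vectors give the same list, and their difference is such a class.

Form a sequence $g_0,\dots,g_R$ of pairs, each consisting of a matrix and a number. Begin with $(\mathrm{Id},0)$ and $(0,1)$. Then, for each $j$ in order, append a *block* consisting of

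$$(n_jn_j^\top,0),\quad\text{followed by}\quad(n_je_i^\top+e_in_j^\top,0)\ \text{ for }i=1,\dots,m.$$

Define the input by

$$(x,1)=\sum_{r=0}^R\varepsilon^{r-1}g_r,$$

where a small $\varepsilon$ is chosen below. All classes have the same score on $\mathrm{Id}$. A class orthogonal to $n_j$ scores zero throughout block $j$, while any other class scores negatively on its first entry. For small $\varepsilon$, the label is therefore orthogonal to every $n_j$.

**Choosing the scale.** Let $G$ be the finite set of pairs that can occur in the sequence. Choose $KS|G|$ sufficiently small values of $\varepsilon$ whose intervals $[\varepsilon^{R+1},\varepsilon^{1/2}]$ are disjoint. Draw $\varepsilon$ uniformly from these values, independently of the $n_j$.

Fix a tree and remove its constant routers. Write each router as the sign of $\langle u,(x,1)\rangle$ with $\|u\|=1$. With probability at least $1-1/K$, the chosen interval contains no value $|\langle u,g\rangle|$, for any router $u$ and any $g\in G$. Condition on such an $\varepsilon$.

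Project $u$ onto the orthogonal complement of the $g\in G$ with $|\langle u,g\rangle|<\varepsilon^{R+1}$. This moves $u$ by $O_G(\varepsilon^{R+1})$. The result $u'=(Q,\theta)$ is nonzero and has the same signs as $u$ on the rest of $G$.

In $\sum_r\varepsilon^r\langle u,g_r\rangle$, the first term with $\langle u',g_r\rangle\ne0$ has magnitude more than $\varepsilon^{r+1/2}$. All other terms total $O_G(\varepsilon^{r+1})$. So this term decides the router. Call the router *undecided* after $j$ blocks if no such term has yet appeared. This means that

$$\theta=0,\qquad\operatorname{tr}Q=0,\qquad Qn_1=\dots=Qn_j=0.$$

**Light edges are taken often.** Let $Q\ne0$ be symmetric with trace zero. For a fresh random vector $n$, the variable $Z=n^\top Qn$ has mean zero. Expanding the square gives $\mathbb EZ^2=\Omega(N^4\|Q\|_F^2)$. For independent centered coordinates bounded by $N$, the Hanson–Wright inequality [15] gives $\mathbb EZ^4=O(N^8\|Q\|_F^4)$. By Hölder's inequality, each strict sign of a centered variable has probability at least $(\mathbb EZ^2)^2/(4\mathbb EZ^4)$. Here this is at least an absolute constant $c_1>0$.

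Reveal the blocks in order, following the example to its first undecided router. With conditional probability at least $c_1$, the next block sends the example along that router's light edge. Put $k=\lfloor c_1m/8\rfloor$. Except with probability $e^{-\Omega(m)}$, within $m/4$ blocks either the leaf is determined or this has happened $k$ times.

**Many such light edges are unlikely.** Suppose it happens at blocks $j_1<\dots<j_k$, with matrices $Q_1,\dots,Q_k$. Choose a row $a_r$ of $Q_r$ that is not orthogonal to $n_{j_r}$. This row is orthogonal to all earlier $n_j$. Hence $a_1,\dots,a_k$ are linearly independent, and $a_r\perp n_i$ whenever $i<r$.

A subspace of codimension $s$ contains at most an $N^{-s}$ fraction of $\{-N,\dots,N\}^m$. For fixed independent rows, the orthogonality conditions therefore have probability at most $N^{-k(k-1)/2}$.

The rows are specified by a leaf, $k$ light edges on its path, and $k$ row indices. We have $S\le N^{O(cm^2)}$ and $m\log_2S\le N^4$. For small $c$, the total probability is thus at most

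$$S\,(m\log_2S)^k\,N^{-k(k-1)/2}=N^{-\Omega(m^2)}.$$

**An early leaf misses the label.** If the leaf is determined within $m/4$ blocks, its candidates are independent of the remaining $m/4$ vectors. Each candidate is orthogonal to all of these with probability at most $N^{-m/4}=K^{-\Omega(1)}$.

Altogether, the recall is at most

$$K^{-1}+e^{-\Omega(m)}+N^{-\Omega(m^2)}+K^{c-\Omega(1)}.$$

This is at most $e^{-c\sqrt d}$ when $c$ is small enough. ∎
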